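# Accuracy gained from previous labels in chain classifiers based on Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain classifiers built on Bayesian network-augmented naive Bayes models induce more decision functions than binary relevance. We ask how much accuracy a given label can add to the prediction of a later one. For independent predictors and graphs with a bounded number of parents and no V-structures, we prove that this gain equals, up to constant factors, the residual variance of the label after regression on the polynomials of the base model. The constants do not depend on the number of predictors, their cardinalities or their marginals. The upper bound comes from a Friedgut–Kalai–Naor type theorem that holds with the same constant for every decomposable graphical model. We also characterize the labels that add nothing, correcting an earlier characterization. When the marginals are bounded away from zero, we show that the gain of any number of labels is comparable to their joint distance from such labels.

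## 1. Introduction

In multi-label classification, binary classes $C_1,\dots,C_h$ are predicted from categorical variables $X_1,\dots,X_n$. A classifier assigns to each class a decision function

$$f:\Omega=\Omega_1\times\dots\times\Omega_n\to\{-1,+1\},\qquad 2\le |\Omega_i|=m_i<\infty,$$

which we also call a *label*. Binary relevance builds each label from the predictors alone. A chain classifier [15] also uses the labels predicted earlier. These are functions of the predictors and carry no new information, so they can help only by enlarging the set of available decision functions, much as hidden units do [16].

Varando et al. [20] described this enlargement for Bayesian network-augmented naive Bayes (BAN) base models [6], and proved that chains are strictly more expressive than binary relevance. Their proof uses labels that are positive on a single instance. Such a label improves accuracy by at most the probability of that instance.

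In this paper we ask which labels can make a substantial difference. We define the *gain* $\Gamma(f)$ of a label as the largest advantage in accuracy over binary relevance that it can give on a later class. We compare it with the residual variance $R(f)$ of $f$ after regression on the polynomial space of the base model. For independent predictors we prove

$$c\,R(f)\le\Gamma(f)\le\frac{\pi^2}{2}R(f),$$

where $c>0$ depends only on the maximum number of parents.

The closest earlier results concern Boolean functions that are nearly of low degree. Friedgut, Kalai and Naor [5] treated degree one on the uniform cube. Jendrej et al. [7] and Rubinstein and Safra [17] extended their theorem to sums of independent variables. Higher degrees were studied by Kindler and Safra [9] and by Keller and Klein [8]. Filmus [4] and Dinur et al. [2] showed that on biased cubes one should allow approximants that are discrete but not Boolean. The constants in these results depend on the degree. We restrict to decomposable graphs and obtain a constant that is independent of the degree and of the cardinalities, even for strongly dependent predictors.

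In Section 2 we recall the polynomial description of chains and define the gain. Section 3 characterizes the labels with no gain. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 treats many labels at once, and Section 7 gives conclusions and open problems.

## 2. BAN chain classifiers and their gain

Throughout, the predictor sub-graph $\mathcal G$ is a directed acyclic graph without V-structures. This means that the parents $\mathrm{pa}(i)$ of each node are pairwise adjacent. Nodes are numbered so that parents precede children, and $w=\max_i|\mathrm{pa}(i)|$. Naive Bayes (NB) has $w=0$ and tree-augmented naive Bayes (TAN) has $w=1$.

A *clique* is a possibly empty set of pairwise adjacent nodes. We identify polynomials with the functions they define on $\Omega$. The polynomial space of [19,20] is then

$$\mathcal P_{\mathcal G}=\Big\{\sum_{i=1}^n p_i(x_i,x_{\mathrm{pa}(i)})\Big\},$$

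where the $p_i$ are arbitrary real functions. Each set $\{i\}\cup\mathrm{pa}(i)$ is a clique, and it contains every clique whose last node is $i$. So $\mathcal P_{\mathcal G}$ consists of all sums of functions that each depend on one clique. It contains the space $\mathcal P_{NB}$ of additive functions.

For a space $\mathcal W$ containing the constants, $\operatorname{sgn}(\mathcal W)$ is the set of signs of its nowhere vanishing elements. For any $u\in\mathcal W$, adding a small constant gives a member of $\operatorname{sgn}(\mathcal W)$ that agrees with the sign of $u$ wherever $u\ne0$.

In a *naive BAN chain classifier*, the previous labels enter each step as extra predictors whose only parent is the class.

**Theorem 1** ([19]; [20, Section 4]). *BAN classifiers with predictor sub-graph $\mathcal G$ induce exactly the decision functions in $\operatorname{sgn}(\mathcal P_{\mathcal G})$. A step of a naive BAN chain with sub-graph $\mathcal G$ and previous labels $\mathbf f=(f_1,\dots,f_k)$ induces exactly those in $\operatorname{sgn}(\mathcal P_{\mathcal G}+\langle\mathbf f\rangle)$, where $\langle\mathbf f\rangle$ is the span of the labels.*

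We allow arbitrary previous labels, since earlier steps may use other graphs.

**Definition 1.** Let $\mu$ be the distribution of the predictors. The *gain* of $\mathbf f$ and the *residual variance* of a label $f$ are

$$\Gamma(\mathbf f)=\max_{g\in\operatorname{sgn}(\mathcal P_{\mathcal G}+\langle\mathbf f\rangle)}\ \min_{g'\in\operatorname{sgn}(\mathcal P_{\mathcal G})}\mu(g\ne g'),\qquad R(f)=\min_{p\in\mathcal P_{\mathcal G}}\mathbb E(f-p)^2 .$$

Whatever the conditional distribution of the next class, the least error of binary relevance on it exceeds the least error of the chain step by at most $\Gamma(\mathbf f)$. Equality holds when that class is given by a maximizing $g$.

Suppose that each $f_j$ agrees with some $p_j\in\mathcal P_{\mathcal G}$ outside a common set $Z$. Replacing $f_j$ by $p_j$ shows that

$$\Gamma(\mathbf f)\le\mu(Z).\tag{1}$$

**Example 1.** Take NB with two independent uniform binary predictors, and let $f=+1$ only at $(1,1)$. Then $\mathcal P_{NB}+\langle f\rangle$ contains every function. NB misses only the xor function and its negation, so $\Gamma(f)=1/4$. Also $R(f)=1/4$.

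When $\mu$ is a product distribution, we use the orthogonal decomposition $u=\sum_{T\subseteq\{1,\dots,n\}}u_T$ of $L^2(\mu)$ [14, Chapter 8]. Here $u_T$ depends only on $x_T$, and the operator $E_A$ that averages over the coordinates in $A$ satisfies $E_Au=\sum_{T\cap A=\emptyset}u_T$. Hence

$$R(f)=\sum_{T\text{ not a clique}}\|f_T\|^2 .\tag{2}$$

## 3. Labels with no gain

**Definition 2.** A label $f$ is *inert* if $\operatorname{sgn}(\mathcal P_{\mathcal G}+\langle f\rangle)=\operatorname{sgn}(\mathcal P_{\mathcal G})$. A *cell* is a set $\{x:x_K=z\}$, and it is a *clique cell* if $K$ is a clique.

Lemma 6 of [20] states that $f\in\mathcal P_{\mathcal G}$ if and only if the predictors on which $f$ depends form a clique. This condition is sufficient, but it is not necessary.

**Example 2.** Take the TAN structure $X_2\leftarrow X_1\to X_3$, with $X_1\in\{0,1\}$ and $X_2,X_3\in\{-1,+1\}$. The label $f=(1-x_1)x_2+x_1x_3$ lies in $\mathcal P_{\mathcal G}$ and depends on the non-adjacent predictors $X_2$ and $X_3$.

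The correct condition lets the clique vary with the instance.

**Theorem 2.** *The following are equivalent:*

1. *$f$ is inert;*
2. *$f\in\mathcal P_{\mathcal G}$;*
3. *$\Omega$ has a partition into clique cells on each of which $f$ is constant.*

**Proof.** Clearly 3 implies 2 and 2 implies 1.

Suppose $f\notin\mathcal P_{\mathcal G}$. Let $r\neq0$ be its component orthogonal to $\mathcal P_{\mathcal G}$ under the uniform distribution. Some $g\in\operatorname{sgn}(\mathcal P_{\mathcal G}+\langle f\rangle)$ has the sign of $r$ wherever $r\ne0$. If $g=\operatorname{sgn}(p)$ with $p\in\mathcal P_{\mathcal G}$, then $\sum_xr(x)p(x)>0$, which contradicts orthogonality. So 1 implies 2.

To see that 2 implies 3, we prove by induction on $n$ that every set $U$ with $\mathbf 1_U\in\mathcal P_{\mathcal G}$ is a disjoint union of clique cells. The case $n=0$ is trivial. Write

$$\mathbf 1_U=p'(x_1,\dots,x_{n-1})+p_n(x_n,x_{\mathrm{pa}(n)}),$$

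and call a configuration $z$ of $\mathrm{pa}(n)$ *active* if $p_n(\cdot,z)$ is not constant. If $x_{\mathrm{pa}(n)}=z$ is active, then $x\in U$ exactly when $x_n$ maximizes $p_n(\cdot,z)$. So the part $U_1$ of $U$ with active parent configuration is a disjoint union of cells of the clique $\{n\}\cup\mathrm{pa}(n)$.

The indicator of $U\setminus U_1$ therefore lies in $\mathcal P_{\mathcal G}$, and it does not depend on $x_n$. Fixing $x_n$ expresses it as a sum of clique functions of $\mathcal G-n$, so the induction hypothesis applies. □

**Remark 1.** The comparison of chains with binary relevance in [20, Theorem 8] is unaffected by Example 2. It needs the converse direction only for labels that are positive at one point, and a point is a clique cell only when $\mathcal G$ is complete.

**Corollary 3.** *If an inert label depends on the predictors in $J$, then*

$$1+\sum_{i\in J}(m_i-1)\le\max_{K\text{ clique}}\ \prod_{i\in K}m_i .$$

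**Proof.** Comparing sizes, a partition into clique cells has at most as many parts as the right-hand side. Each predictor in $J$ is fixed by some part. Simpson's theorem ([18]; see [1] for this form) states that a minimal cover by cells has at least $1+\sum(m_i-1)$ members, where the sum runs over the coordinates fixed by some member. A partition is a minimal cover. □

Equality holds for a complete $m$-ary decision tree with distinct, relevant predictors at its nodes, when the parents of each predictor are its ancestors in the tree.

## 4. Upper bound on the gain

A small residual variance does not immediately limit the gain, because the chain may multiply the residual $f-p$ by a large coefficient. To use (1), we must turn approximation in mean square into exact agreement on most instances.

We say that $\mu$ *factorizes over* $\mathcal G$ if $\mu(x)=\prod_i\mu_i(x_i\mid x_{\mathrm{pa}(i)})$. Product distributions factorize over every graph.

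**Theorem 4.** *Let $\mu$ factorize over $\mathcal G$. For every $q\in\mathcal P_{\mathcal G}$ there is an integer-valued $q^*\in\mathcal P_{\mathcal G}$ such that*

$$\mu\big(|q-q^*|\ge\tfrac14\big)\le\mathbb E\,[1-\cos 2\pi q].$$

**Proof.** Put $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$ and write $q=\sum_iq_i(x_i,x_{\mathrm{pa}(i)})$. We compute the conditional expectations of $\omega(q)$ by the usual message passing [10], and then follow their winding around the origin.

Let $\tau(j)$ be the last parent of $j$, with $\tau(j)=0$ if there is none. If $\tau(j)=i\ge1$, the absence of V-structures gives $\mathrm{pa}(j)\subseteq\{i\}\cup\mathrm{pa}(i)$. For $i=n,\dots,1$ define

$$\psi_i=\omega(q_i)\prod_{j:\,\tau(j)=i}\phi_j,\qquad \phi_i=\sum_{x_i}\mu_i(x_i\mid x_{\mathrm{pa}(i)})\,\psi_i .$$

By induction, $\psi_i$ depends only on $(x_i,x_{\mathrm{pa}(i)})$, $\phi_i$ depends only on $x_{\mathrm{pa}(i)}$, and both have modulus at most one. For $0\le i\le n$ let

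$$M_i=\omega(q_1+\dots+q_i)\prod_{j:\,\tau(j)\le i<j}\phi_j .$$

For $i\ge1$ we have $M_i=N_i\psi_i$ and $M_{i-1}=N_i\phi_i$, where

$$N_i=\omega(q_1+\dots+q_{i-1})\prod_{j:\,\tau(j)<i<j}\phi_j$$

depends only on $x_1,\dots,x_{i-1}$. Thus $(M_i)$ is a martingale with $|M_i|\le1$ and $M_n=\omega(q)$. Doob's maximal inequality for the non-negative martingale $1-\operatorname{Re}M_i$ gives

$$\mu(\operatorname{Re}M_i\le0\text{ for some }i)\le\mathbb E\,[1-\cos2\pi q].\tag{3}$$

Choose real functions $\alpha_i(x_{\mathrm{pa}(i)})$ with $\phi_i=|\phi_i|\,\omega(\alpha_i)$, and set $q_0=\alpha_0=0$. For $0\le i\le n$ define $\theta_i\in(-\frac12,\frac12]$ by

$$\theta_i\equiv q_i-\alpha_i+\sum_{j:\,\tau(j)=i}\alpha_j\pmod 1 .$$

Then $\theta_0$ is constant, and each other $\theta_i$ depends only on $(x_i,x_{\mathrm{pa}(i)})$. So $\Theta_i=\theta_0+\dots+\theta_i$ lies in $\mathcal P_{\mathcal G}$. Summing the congruences gives

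$$\Theta_i\equiv q_1+\dots+q_i+\sum_{j:\,\tau(j)\le i<j}\alpha_j\pmod 1 .$$

Hence $M_i=|M_i|\,\omega(\Theta_i)$, and $q^*=q-\Theta_n$ is an integer-valued element of $\mathcal P_{\mathcal G}$.

Outside the event in (3), every $\Theta_i$ is at distance less than $1/4$ from an integer. Set $\Theta_{-1}=0$. If $|\Theta_{i-1}|<1/4$, then $|\Theta_i|<3/4$, so that integer is zero and $|\Theta_i|<1/4$. By induction, $|q-q^*|=|\Theta_n|<1/4$. □

**Corollary 5.** *Let $\mu$ factorize over $\mathcal G$. For every label $f$ there is $p\in\mathcal P_{\mathcal G}$ with $\mu(f\ne p)\le\frac{\pi^2}{2}R(f)\le5R(f)$. Consequently,*

$$\Gamma(f_1,\dots,f_k)\le\frac{\pi^2}{2}\sum_{j=1}^kR(f_j).$$

**Proof.** Let $z=(f+1)/2$, let $q$ be a least-squares approximation of $z$ in $\mathcal P_{\mathcal G}$, and put $\eta=q-z$. Then $\mathbb E\eta^2=R(f)/4$. Both $q^*$ and $z$ are integer-valued, so $q^*\ne z$ forces $|q-q^*|\ge1/4$ or $|\eta|>3/4$. Theorem 4 gives

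$$\mu(q^*\ne z)\le\mathbb E\big[1-\cos2\pi\eta+\mathbf 1\{|\eta|>\tfrac34\}\big]\le2\pi^2\,\mathbb E\eta^2 .$$

The last inequality holds pointwise, because $1-\cos2\pi\eta\le2\pi^2\eta^2$ always and $3<2\pi^2\eta^2$ when $|\eta|>3/4$. Take $p=2q^*-1$ and apply (1). □

**Example 3.** Some assumption on $\mu$ is needed. Take NB with two predictors in $\mathbb Z_m$, and let $\mu$ be uniform on the $2m$ points $(a,a)$ and $(a,a+1)$. Let $\chi$ be $+1$ on the former points and $-1$ on the latter. On this support, $\mathcal P_{NB}$ is the hyperplane orthogonal to $\chi$. A label that is positive at exactly one support point has $R(f)=1/m^2$. It allows the chain to reproduce $\chi$, which NB cannot do, so $\Gamma(f)\ge1/(2m)$.

## 5. Gain vs. residual variance

From now on $\mu$ is a product distribution with full support, and $x,y$ are independent samples from it.

Two sets of nodes $A,B$ are *separated* if they are disjoint and no arc joins them. Let $x^A$ be $x$ with its coordinates in $A$ replaced by those of $y$. The points $x,x^A,x^B,x^{A\cup B}$ are the corners of a *rectangle*, and each has distribution $\mu$. Put

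$$Du=u(x)-u(x^A)-u(x^B)+u(x^{A\cup B}).$$

We say that $u$ *alternates* if these four signed terms are all positive or all negative. The next lemma is a quantitative form of the classical xor obstruction [11]. Similar rectangles are used in direct sum testing [3].

**Lemma 6.** *If $A,B$ are separated and $u\in\mathcal P_{\mathcal G}+\langle\mathbf f\rangle$, then $\Pr(u\text{ alternates})\le4\Gamma(\mathbf f)$.*

**Proof.** No clique meets both $A$ and $B$. Hence every $p\in\mathcal P_{\mathcal G}$ has $Dp=0$ and never alternates. Choose $g\in\operatorname{sgn}(\mathcal P_{\mathcal G}+\langle\mathbf f\rangle)$ with the sign of $u$ wherever $u\neq0$, and $g'\in\operatorname{sgn}(\mathcal P_{\mathcal G})$ with $\mu(g\ne g')\le\Gamma(\mathbf f)$. If $u$ alternates, then $g\ne g'$ at some corner. □

We generate separated sets by a *$\rho$-marking*, a variant of the sampling of independent sets in [12]. Each node independently receives mark $a$ with probability $\rho$, mark $b$ with probability $\rho$, and no mark otherwise. Let $A$ consist of the $a$-marked nodes with no $b$-marked parent, and let $B$ consist of the $b$-marked nodes with no $a$-marked parent.

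Let $\Delta$ be the maximum number of neighbours of a node, and put

$$\kappa=\min\{(w+1)^2,\ \Delta+1\}.$$

**Lemma 7.** *For every label $f$ there are separated sets $A,B$ with*

$$\|(I-E_A)(I-E_B)f\|^2\ge\frac{R(f)}{2e\kappa}.$$

**Proof.** The left-hand side is the sum of $\|f_T\|^2$ over the sets $T$ that meet both $A$ and $B$. By (2), it suffices to find random separated sets such that, for any non-adjacent $i\ne j$, one lies in $A$ and the other in $B$ with probability at least $1/(2e\kappa)$.

Take a $\rho$-marking with $\rho=1/(2w+2)$. For the event $\{i\in A,\,j\in B\}$, a common parent of $i$ and $j$ must avoid both marks, and any other parent must avoid one. Since $(1-\rho)^2\ge1-2\rho$, this event has probability at least $\rho^2(1-2\rho)^w\ge\rho^2/e$, where $0^0=1$. Adding the symmetric event gives $1/(2e(w+1)^2)$.

Alternatively, put each node in $A$ independently with probability $\rho=1/(\Delta+2)$, and let $B$ consist of the nodes that are neither in $A$ nor adjacent to it. Then

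$$\Pr(i\in A,\,j\in B)\ge\rho(1-\rho)^{\Delta+1}\ge\frac1{2e(\Delta+1)}.\qquad\square$$

**Lemma 8.** *For every non-empty $A$ there is $s\in\mathcal P_{NB}$, depending only on $x_A$ and with values in $\{0,\dots,n\}$, such that $\mu(s\ge L)\le1/L!$ for all integers $L\ge1$, and*

$$\operatorname{Var}u\le4\,\mathbb E\big[(u(x)-u(y))^2\,\mathbf 1\{s(x)>0,\ s(y)=0\}\big]\tag{4}$$

*for every function $u$ of $x_A$. If no predictor value has probability above $2/3$, we can take $s\le1$.*

**Proof.** Suppose that some predictor in $A$ has no value of probability above $2/3$. Then some set of its values has probability in $[1/3,2/3]$, and we let $s$ be the indicator of that set.

Otherwise, each $X_i$ with $i\in A$ differs from its mode with probability $\sigma_i<1/3$. If $\sum_A\sigma_i\ge1/3$, choose $A_0\subseteq A$ with $\sum_{A_0}\sigma_i\in[1/3,2/3]$. If not, take $A_0=A$. Let $s$ count the predictors in $A_0$ that differ from their modes. A union bound gives $\mu(s\ge L)\le(\sum_{A_0}\sigma_i)^L/L!$.

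In all cases $\sigma=\mu(s>0)$ is at most $2/3$. Moreover, either $\sigma\ge1-e^{-1/3}>1/4$, or the condition $s=0$ determines $x_A$. Let $v_0,v_1$ be the variances of $u$ given $s=0$ and given $s>0$, and let $\delta$ be the difference of the two conditional means. Then (4) reads

$$(1-\sigma)v_0+\sigma v_1+\sigma(1-\sigma)\delta^2\le4\sigma(1-\sigma)(v_0+v_1+\delta^2).$$

This holds because $4(1-\sigma)\ge1$, and either $4\sigma\ge1$ or $v_0=0$. □

We can now prove the main result.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for every graph $\mathcal G$ without V-structures, every product distribution with full support and every label $f$,*

$$\frac{c\,R(f)}{\kappa\log(2\kappa)}\le\Gamma(f)\le\frac{\pi^2}{2}R(f).$$

*If no predictor value has probability above $2/3$, the factor $\log(2\kappa)$ can be removed.*

**Proof.** The upper bound is Corollary 5. Write $R=R(f)$ and $\Gamma=\Gamma(f)$, and assume $R>0$. Take $A,B$ from Lemma 7, which are then non-empty. Let $s,t$ be the functions given by Lemma 8 for $A$ and $B$, and consider the event

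$$\mathcal C=\{s(x)>0,\ t(x)>0,\ s(y)=t(y)=0\}.$$

Apply (4) in the variables $x_A$ to $(I-E_B)f$, and then in the variables $x_B$ to $f(x)-f(x^A)$, each time holding the other variables fixed. Since $|Df|\le4$, we obtain

$$\frac{R}{2e\kappa}\le16\,\mathbb E[(Df)^2\mathbf 1_{\mathcal C}]\le256\Pr(\mathcal C,\ Df\ne0).\tag{5}$$

If $Df\ne0$, then either $f$ alternates, or it has an *odd corner*, at which its value is opposite to its value at the other three. Fix an integer $L\ge2$. Three cases cover the event in (5).

*Case 1: $f$ alternates.* By Lemma 6, this has probability at most $4\Gamma$.

*Case 2: $f$ has an odd corner and $\min\{s(x),t(x)\}<L$.* Suppose $t(x)=l<L$. Fix $l$, the position of the odd corner $z$, and the sign $\varepsilon=f(z)$. Let $z'$ be the corner opposite to $z$. Choose $\hat s\in\{s-\frac12,\frac12-s\}$ to be positive at $z'$, and $\hat t\in\{t/l,\,1-t/l\}$ to vanish at $z'$. On $\mathcal C$, these choices depend only on the data just fixed. Consider

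$$u=\hat s-n\hat t+2n(1+\varepsilon f)\in\mathcal P_{\mathcal G}+\langle f\rangle .$$

The last term is $4n$ at $z$ and zero at the other corners, and $|\hat s|<n$. So $u$ is positive at $z$ and at $z'$. At one of the remaining corners we have $\hat t=0$ and $\hat s<0$, and at the other we have $\hat t=1$. Thus $u$ is negative at both, and it alternates.

There are $8(L-1)$ choices of the fixed data, and as many with the roles of $s$ and $t$ exchanged. By Lemma 6, this case has probability at most $64(L-1)\Gamma$.

*Case 3: $s(x)\ge L$ and $t(x)\ge L$.* By Corollary 5, there is $p\in\mathcal P_{\mathcal G}$ such that $r=f-p$ satisfies $\mu(r\ne0)\le5R$. The corners $x^A$ and $x^{A\cup B}$ are independent of $s(x)$, and $x^B$ is independent of $t(x)$. So the probability of being in this case with $r\ne0$ at one of these three corners is at most $15R/L!$.

If $r$ vanishes at all three, then $r(x)=Dr=Df$, so $|r(x)|\ge2$. One of the two functions $\frac12-s-t\pm nr$ then alternates. By Lemma 6, this has probability at most $8\Gamma$.

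Substituting the three cases into (5) gives

$$R\le512\,e\kappa\Big(64L\,\Gamma+\frac{15R}{L!}\Big).$$

Take the least $L$ with $L!\ge15360\,e\kappa$. Then $L=O(\log 2\kappa)$ and $R\le2^{16}e\kappa L\,\Gamma$. If no value has probability above $2/3$, then $s,t\le1$, so we may take $L=2$ and Case 3 is empty. □

**Remark 2.** Grouping the cliques in (2) by their last node gives

$$R(f)=\operatorname{Var}f-\sum_{i=1}^n\mathbb E\Big(\mathbb E[f\mid x_i,x_{\mathrm{pa}(i)}]-\mathbb E[f\mid x_{\mathrm{pa}(i)}]\Big)^2 .$$

So the gain, although defined by a maximum over all later labels, can be estimated from the contingency tables used to fit a BAN classifier to $f$. For NB and TAN the estimate is correct up to absolute constant factors.

**Example 4.** The factor $\kappa$ cannot be replaced by any $o(\kappa)$, even for the uniform distribution. Let $N=2^d-1$ with $d\ge2$, and let $H\subset\mathbb F_2^N$ be the Hamming code. It has density $1/(N+1)$, and for each $x\notin H$ there is a unique $i(x)$ with $x+e_{i(x)}\in H$.

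Let $X_1,\dots,X_N$ form a clique, and add predictors $Z_i\in\{-1,+1\}$ with parents $\{X_j:j\ne i\}$. Then $w=N-1$ and $\kappa=2N-1$. The function

$$p=\sum_i z_i\,\mathbf 1\{x\in H\text{ or }x+e_i\in H\}$$

lies in $\mathcal P_{\mathcal G}$ and equals $z_{i(x)}$ off $H$. The label $f=\operatorname{sgn}(p+(N+1)\mathbf 1_H)$ agrees with $p$ off $H$, so $\Gamma(f)\le1/(N+1)$ by (1).

Now let $u=\sum_iz_i(\mathbf 1_H(x+e_i)-\mathbf 1_H(x))$. Its $i$th term changes sign when either $x_i$ or $z_i$ is flipped, so $u$ is orthogonal to $\mathcal P_{\mathcal G}$. We have $\|u\|^2=2N/(N+1)$ and $\mathbb E[fu]=N/(N+1)$. By the Cauchy–Schwarz inequality, $R(f)\ge N/(2N+2)$. Hence $\Gamma(f)\le4R(f)/\kappa$.

## 6. Gain of many labels

For $k$ labels, the previous results place the gain between a multiple of $\max_jR(f_j)$ and a multiple of $\sum_jR(f_j)$. We now close this gap, assuming in addition that every value of every predictor has probability at least $\lambda>0$.

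**Definition 3.** Let $d(\mathbf f)$ be the minimum of $\mu(f_j\ne f_j^*\text{ for some }j)$ over all inert labels $f_1^*,\dots,f_k^*$.

**Lemma 10.** *If $5R(f)<\lambda^{2w+2}$, there is an inert label $f^*$ with $\mu(f\ne f^*)\le5R(f)$.*

**Proof.** Take $p$ from Corollary 5 and let $u=p^2-1$, so that $\mu(u\ne0)<\lambda^{2w+2}$. We use the standard bound on the zeros of a low-degree function (cf. [13]).

Suppose $u\ne0$, and let $T$ be maximal with $u_T\ne0$. Each term of $p^2$ depends on a union of two cliques, so $|T|\le2w+2$. By maximality, $\prod_{i\in T}(I-E_{\{i\}})u=u_T$. Hence $u$ does not vanish identically for any fixing of the coordinates outside $T$. This gives $\mu(u\ne0)\ge\lambda^{|T|}$, a contradiction.

So $p$ is a label, and it is inert by Theorem 2. □

The next lemma uses the general hypercontractivity theorem [14, Chapter 10]. Applied to indicators, it states that for each $\rho\in(0,1)$ there is $\gamma=\gamma(\rho,\lambda)>0$ such that, for every $U\subseteq\Omega$,

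$$\sum_T(1-\rho)^{|T|}\|(\mathbf 1_U)_T\|^2\le\mu(U)^{1+\gamma}.\tag{6}$$

**Lemma 11.** *There is $\varepsilon_0=\varepsilon_0(w,\lambda)>0$ such that every $r\in\mathcal P_{\mathcal G}+\langle\mathbf f\rangle$ with $\mu(r\ne0)\le\varepsilon_0$ satisfies*

$$\mu(r\ne0)\le16\lambda^{-4}\,\Gamma(\mathbf f).$$

**Proof.** Put $\rho=\lambda^2/(12(w+1))$ and choose $\varepsilon_0$ with $\varepsilon_0^\gamma\le\lambda^2/12$. Let $U=\{r\ne0\}$ and $\nu=\mu(U)$, and assume $0<\nu\le\varepsilon_0$. Generate $A,B$ by a $\rho$-marking independent of $x,y$.

Suppose a set $T$ contains an $a$-marked node, and condition on which node is the last such. The marks of its parents are unaffected by this conditioning, so it fails to lie in $A$ with probability at most $w\rho$. Hence $\Pr(T\cap A=\emptyset)\le(1-\rho)^{|T|}+w\rho$. By (6),

$$\Pr(x\in U,\ x^A\in U)=\sum_T\Pr(T\cap A=\emptyset)\,\|(\mathbf 1_U)_T\|^2\le(\nu^\gamma+w\rho)\nu\le\frac{\lambda^2\nu}{6}.$$

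The same bound holds for $x^B$ and $x^{A\cup B}$.

Let $i$ and $j$ be the first nodes of $A$ and $B$. Let $\mathcal D$ be the event that $x_i\ne y_i$ and $x_j\ne y_j$, declared to hold if $A$ or $B$ is empty. Given $x,A,B$, it has probability at least $\lambda^2$. Therefore, with probability at least $\lambda^2\nu/2$, the event $\mathcal D$ holds, $x\in U$, and $x^A,x^B,x^{A\cup B}\notin U$. Fix $A,B$ for which this probability bound holds. Both sets are non-empty, since $x^\emptyset=x$.

On this event one of the functions

$$\pm Kr+\mathbf 1\{X_i=\xi\}+\mathbf 1\{X_j=\zeta\}-\tfrac32,\qquad(\xi,\zeta)\in\Omega_i\times\Omega_j,$$

alternates, where $K$ is chosen so that $K|r|\ge2$ on $U$. Indeed, take $(\xi,\zeta)=(y_i,y_j)$ and the sign of $r(x)$. There are at most $2\lambda^{-2}$ such functions, so Lemma 6 gives $\lambda^2\nu/2\le8\lambda^{-2}\Gamma(\mathbf f)$. □

**Theorem 12.** *There is $c(w,\lambda)>0$ such that, for any number of predictors and any number of labels,*

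$$c(w,\lambda)\,d(\mathbf f)\le\Gamma(\mathbf f)\le d(\mathbf f).$$

**Proof.** The upper bound follows from (1) and Theorem 2.

Write $\Gamma=\Gamma(\mathbf f)$. Since $\Gamma(f_j)\le\Gamma$, Theorem 9 gives a constant $C=C(w)$ with $5R(f_j)\le C\Gamma$ for all $j$. We may assume that

$$C\Gamma<\lambda^{2w+2}\qquad\text{and}\qquad(C+16\lambda^{-4})\Gamma\le\varepsilon_0 .$$

Otherwise $\Gamma$ is at least a positive constant depending on $w$ and $\lambda$, while $d(\mathbf f)\le1$.

By Lemma 10, there are inert labels $f_j^*$ with $\mu(f_j\ne f_j^*)\le C\Gamma$. Put

$$r_j=\sum_{l\le j}2^l(f_l-f_l^*)\in\mathcal P_{\mathcal G}+\langle\mathbf f\rangle .$$

At each point the last non-zero term outweighs all earlier ones together. So $r_j\ne0$ exactly on $U_j=\bigcup_{l\le j}\{f_l\ne f_l^*\}$.

If $\mu(U_{j-1})\le16\lambda^{-4}\Gamma$, then $\mu(U_j)\le\varepsilon_0$, and Lemma 11 improves this to $\mu(U_j)\le16\lambda^{-4}\Gamma$. Starting from $U_0=\emptyset$, induction gives $d(\mathbf f)\le\mu(U_k)\le16\lambda^{-4}\Gamma$. □

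**Example 5.** The constant in Theorem 12 must depend on $\lambda$. Take NB with two binary predictors, each equal to $1$ with probability $\lambda\le1/2$, and let $f$ be their disjunction. It agrees with $2x_1+2x_2-1$ except at $(1,1)$, so $\Gamma(f)\le\lambda^2$. Inert labels depend on at most one predictor by Corollary 3, so $d(f)=\lambda(1-\lambda)$.

## 7. Conclusions and future work

We have determined, up to constant factors, how much accuracy a label can add to a naive BAN chain with independent predictors and a bounded number of parents. The answer is the variance of the label that the polynomials of the base model leave unexplained. The inert labels are those that are constant on the parts of a partition into clique cells. When the marginals are bounded away from zero, the gain of any number of labels is comparable to the probability of the instances on which they must be changed to become inert.

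These results concern the best classifiers in each family, and they do not address learning from finite samples. The lower bounds require independent predictors, whereas the upper bound needs only factorization over the graph. The dependence of Theorem 9 on the maximum degree is optimal up to the logarithm, but its dependence on the number of parents is only known to lie between orders $w$ and $w^2\log w$. It would also be interesting to find a form of Theorem 12 that is free of $\lambda$, and to treat chains in which previous labels may be parents of the predictors.
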